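# Approximate Euclidean OPTICS by Running OPTICS on a Sparse Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan and Tao (SIGMOD 2018) proved that a $\rho$-approximate OPTICS sequence of $n$ points in $\mathbb{R}^d$ can be computed in $O(n\log n+(1/\rho)^{d/2}\cdot n)$ expected time, when $d$ and *minPts* are constants and $0<\rho<1$. Their proof combines a well-separated pair decomposition, approximate closest pairs for that decomposition, an all-nearest-neighbors algorithm, and a randomized minimum spanning forest algorithm. This paper gives a short proof that needs none of the four. We build a sparse graph by a single rule, run OPTICS on it, and divide the heights by $1+\rho$. The only results taken as black boxes are the compressed quadtree and the Fibonacci heap. Under the same assumptions, the algorithm is deterministic and takes $O(n\log n+(1/\rho)^{(d-1)/2}\log(2/\rho)\cdot n)$ time on a real RAM, which implies the original bound. An optional appendix removes the floor and bit operations that quadtrees require.

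**KEYWORDS:** OPTICS; Density-Based Clustering; Quadtrees

## 1 INTRODUCTION

DBSCAN [8] clusters a point set $P$ according to a radius $\epsilon$ and a constant *minPts*. A point is a *core point* if at least *minPts* points lie within distance $\epsilon$ of it. Core points within distance $\epsilon$ of each other go into the same cluster.

The right radius is seldom known in advance. Take $P=\{0,1,2,6,7,8\}$ on the real line, with $\mathit{minPts}=3$. The radius $2$ yields two clusters, whereas the radius $4$ yields one. OPTICS [1] displays all radii at once by ordering the points and giving each a height. In our example, it lists the points from left to right with heights
$$\infty,\ 2,\ 1,\ 4,\ 2,\ 1.$$
The two clusters appear as two *valleys*, separated by a wall of height $4$.

A direct implementation takes quadratic time. Gan and Tao [10] defined what it means to preserve all valleys up to a factor $1+\rho$. Their main result (Theorem 4.3 in [10]) achieves this in $O(n\log n+(1/\rho)^{d/2}\cdot n)$ expected time, for constant $d$ and *minPts*.

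### 1.1 Our Results

We give a simpler proof of that theorem, with the same definitions and assumptions. Write $k=\mathit{minPts}$. The proof rests on two ideas.

- **Idea 1: Connect points to the $k$ points nearest to a portal.** Suppose that a location $z$, called a *portal*, lies close to the segment between two data points $u$ and $v$. Join both to the $k$ data points nearest to $z$. If $u$ or $v$ is among those $k$, we get the edge $uv$. Otherwise, the $k$ points are close enough together to be core points, and each offers a two-edge path from $u$ to $v$. Neither edge is longer than the route $u\to z\to v$.
- **Idea 2: Let OPTICS do the rest.** The same edges also approximate every core distance. We can therefore run OPTICS as if no other pairs of points existed. A single lemma then describes the valleys of both the exact and the approximate sequence.

The two proofs compare as follows.

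| Task | Gan and Tao [10] | This paper |
|---|---|---|
| Choosing edges | Well-separated pairs [4], representatives for them [3], four cases | Quadtree cells, one rule |
| Core distances | All-nearest-neighbors algorithm [17] | Read off the chosen edges |
| Ordering the points | Randomized spanning forest [12], then Prim's algorithm | OPTICS with a Fibonacci heap |
| Analyzing valleys | Separate lemmas for the exact sequence, the forest, and the approximate sequence | One lemma |

As a by-product, the running time becomes $O(n\log n+(1/\rho)^{(d-1)/2}\log(2/\rho)\cdot n)$ in the worst case. The better dependence on $\rho$ comes from the portals. The removal of randomness comes from the heap, which would also derandomize the algorithm of [10]. We do not revisit the cluster group-by index of [10].

### 1.2 Paper Organization

Section 2 gives the definitions and discusses earlier work. Section 3 characterizes the valleys of OPTICS on an arbitrary graph. Section 4 presents the algorithm and the theorem, and Section 5 concludes. Appendices A–C complete the proof. Appendix D is needed only for machines without the usual quadtree operations.

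## 2 RELATED WORK

Throughout, $P$ is a set of $n\ge\max\{2,k\}$ distinct points in $\mathbb{R}^d$ with ids $1,\dots,n$. The hidden constants depend only on $d$ and $k$. We write $|uv|$ for the Euclidean distance and $\|u-v\|_\infty$ for the largest coordinate difference. The machine is a real RAM with square roots.

### 2.1 OPTICS and Its $\rho$-Approximation

**OPTICS.** The *core distance* $c(p)$ is the $k$-th smallest distance from $p$ to a point of $P$, counting $p$ itself. For distinct $p,o\in P$, create an arc $(p,o)$ of weight $\max\{c(p),|po|\}$. Discard the arcs heavier than a parameter $\epsilon_{max}$. Then repeat the following until all points have been output.

- If some arc leads from an output point to a remaining point, take a lightest such arc and output its head. The arc's weight is the *height* of that point.
- Otherwise, output the remaining point of smallest id, with height $\infty$.

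The result is the *OPTICS sequence* $\sigma^*$. Ties may be broken arbitrarily. (The formulation in [10] looks only at arcs leaving the current search tree. This is equivalent, since finished trees have no arcs to remaining points.)

**Valleys.** Consider any ordering of $P$ with nonnegative heights, and a real $H>0$. An *$H$-valley* is a maximal run of two or more consecutive points in which the first has height above $H$ and the others have height at most $H$. Its *backbone* consists of its points $p$ with $c(p)\le H$.

**Definition 2.1** ([10]). *Let $0<\rho<1$. An ordering $\sigma$ of $P$ with nonnegative heights is a **$\rho$-approximate OPTICS sequence** if, for all distinct $u,v\in P$ and all $0<H\le\epsilon_{max}/(1+\rho)$:*

1. *whenever $u,v$ share the backbone of an $H$-valley of $\sigma^*$, they share the backbone of an $H$-valley of $\sigma$;*
2. *whenever $u,v$ share the backbone of an $H$-valley of $\sigma$, they share the backbone of a $(1+\rho)H$-valley of $\sigma^*$.*

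**Computation.** We know of no proof of the theorem other than the one in [10]. Wang et al. [18] parallelize that algorithm and keep its structure. De Berg et al. [7] approximate the related HDBSCAN hierarchy in $O((1/\rho)^{(d-1)/2}\cdot n\log n)$ time, where the dependence on $\rho$ multiplies $n\log n$.

We borrow two arguments from this line of work. Our induction on pairwise distances follows Lemma C.2 of [10]. Certifying core points by a small ball containing $k$ points appears in the exact planar algorithm of [7, Lemma 6].

### 2.2 Quadtrees and Steiner Spanners

**Two standard tools.** Halve a half-open cube containing $P$ repeatedly in all dimensions, and call the resulting cubes *cells*. The *compressed quadtree* has the points of $P$ as its leaves. Its internal nodes are the cells in which at least two of the $2^d$ subcells contain points of $P$, arranged by containment. It has fewer than $n$ internal nodes, each with at most $2^d$ children. We use the following facts.

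- A compressed quadtree can be built deterministically in $O(n\log n)$ time, given unit-cost floor, logarithm, and bit operations [11, Chapter 2].
- A Fibonacci heap performs $n$ insertions, $n$ minimum deletions, and $m$ key decreases in $O(m+n\log n)$ total time [9].

**Steiner spanners.** The geometry in our proof is known from *Steiner spanners*, which approximate distances by paths through auxiliary points. Portals on quadtree boundaries go back to Arora [2], and the shifts we use are due to Chan [5]. Le and Solomon [15] and Chang et al. [6] obtained Steiner constructions with dependence roughly $(1/\rho)^{(d-1)/2}$.

The closest work is that of Kisfaludi-Bak and van Wordragen [14]. They connect representative points of shifted quadtree cells to grids of Steiner points. Lemmas 4.1 and 4.2 below are versions of their construction, which we prove from scratch. They also observe that Steiner points can be eliminated without adding edges, at the price of doubling the stretch [13, 14].

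Our contribution is to show that OPTICS does not pay this price, because it is sensitive only to the longest edge of a path. Moreover, replacing each Steiner point by $k$ data points preserves both core distances and cluster connectivity within $1+\rho$ (Lemma C.1).

## 3 VALLEYS ON AN ARBITRARY GRAPH

Let $G$ be an undirected graph on $P$. Denote by $N_G[p]$ the set consisting of $p$ and its neighbors. Let $c_G(p)$ be the $k$-th smallest distance from $p$ to a point of $N_G[p]$, or $\infty$ if $|N_G[p]|<k$.

**Definition 3.1.** *$\mathrm{OPTICS}(G)$ is the sequence produced by the procedure of Section 2.1 when arcs $(p,o)$ are created only for edges $\{p,o\}$ of $G$, with weight $\max\{c_G(p),|po|\}$.*

For the complete graph $K$, we have $c_K=c$ and $\mathrm{OPTICS}(K)=\sigma^*$.

Let $G[H]$ consist of the points with $c_G\le H$, together with the edges of $G$ of length at most $H$ between them. Two points are *$H$-connected in $G$* if they lie in the same component of $G[H]$. The next lemma (proof in Appendix A) does the work of Lemmas A.2 and C.4 in [10].

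**Lemma 3.2.** *Let $0<H\le\epsilon_{max}$. Two distinct vertices of $G[H]$ lie in the same $H$-valley of $\mathrm{OPTICS}(G)$ if and only if they are $H$-connected in $G$.*

In the example of Section 1, the components of $K[2]$ are $\{0,1,2\}$ and $\{6,7,8\}$. These are exactly the two $2$-valleys.

## 4 $\rho$-APPROXIMATE OPTICS

Fix
$$\delta=\rho/3,\qquad C=4d+2 .$$

### 4.1 Cubes and Portals

We first place each pair of points in a cube whose side is proportional to their distance. Within a cube, it suffices to keep $k$ points from each tight clump (proof in Appendix B).

**Lemma 4.1.** *In $O(n\log n+n\log(2/\delta))$ time, we can compute a list of entries $(Q,S)$, where $Q$ is an axis-parallel cube and $\emptyset\ne S\subseteq P$, such that $\sum|S|=O(n\log(2/\delta))$. For any distinct $u,v\in P$, some entry satisfies:*

1. *$u,v\in Q$, and the side of $Q$ is at most $C\|u-v\|_\infty$;*
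2. *each of $u,v$ either belongs to $S$ or has $k$ points of $S$ within distance $\delta|uv|$.*

Let $M$ be the smallest power of two with $M^2\ge 3dC^2/\delta$. Consider a cube $Q$ of side $\ell$, and measure coordinates from its lowest corner. A point of $Q$ is a *portal* if one of its coordinates is a multiple of $\ell/(3C)$ and all the others are multiples of $\ell/M$. Thus $Q$ has $O(M^{d-1})=O((1/\delta)^{(d-1)/2})$ portals.

**Lemma 4.2.** *If $u,v\in Q$ and $\ell\le C\|u-v\|_\infty$, then some portal $z$ of $Q$ satisfies $|uz|+|zv|\le(1+\delta)|uv|$.*

*Proof.* Let $r=|uv|$. In some dimension, the middle third of the segment $uv$ has extent at least $\ell/(3C)$. It therefore contains a point $y$ whose coordinate in that dimension is a multiple of $\ell/(3C)$. Rounding the other coordinates of $y$ gives a portal $z=y+h$ with
$$|h|^2\le d\ell^2/M^2\le\delta r^2/3 .$$
For any vector $w\neq0$, the AM–GM inequality gives
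$$|w+h|\le\frac{|w|^2+|w+h|^2}{2|w|}=|w|+\frac{w\cdot h}{|w|}+\frac{|h|^2}{2|w|}.$$
Add this inequality for $w=y-u$ and $w=y-v$. These vectors point in opposite directions, so the middle terms cancel. Their lengths sum to $r$ and are each at least $r/3$. Hence $|uz|+|zv|\le r+3|h|^2/r\le(1+\delta)r$. □

### 4.2 The Algorithm

**Algorithm.** There are two steps.

*Step 1: Graph Creation.* Start with the empty graph $G$ on $P$. For every entry $(Q,S)$ of Lemma 4.1 and every portal $z$ of $Q$:

> Let $X$ be the $\min\{k,|S|\}$ points of $S$ nearest to $z$, with ties broken arbitrarily. Join each point of $X$ to all other points of $S$.

*Step 2: OPTICS.* Compute $\mathrm{OPTICS}(G)$ and divide every height by $1+\rho$. Return the resulting sequence $\sigma$.

**Running Time.** Since $k$ is constant, each portal of an entry $(Q,S)$ costs $O(|S|)$ time and generates $O(|S|)$ edges. Beyond the cost of Lemma 4.1, the time and the number of edges in Step 1 are therefore $O(m)$, where
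$$m=(1/\delta)^{(d-1)/2}\log(2/\delta)\cdot n .$$
Scanning the adjacency lists with a marker array removes repeated edges and yields every $c_G(p)$ in $O(m)$ time.

For Step 2, keep the remaining points in a Fibonacci heap. The key of a point is the weight of its lightest arc from an output point, or $\infty$ if there is none, with ties broken by id. Each point is deleted once and each arc causes at most one key decrease. This takes $O(m+n\log n)$ time.

Appendix C shows that $\sigma$ satisfies Definition 2.1. As $\log(2/\rho)=O((1/\rho)^{1/2})$, we obtain the theorem of Gan and Tao in a slightly stronger form.

**Theorem 4.3.** *Let $d\ge 1$ and $\mathit{minPts}\ge1$ be constants. For any set of $n$ points in $\mathbb{R}^d$, any $\epsilon_{max}>0$, and any $0<\rho<1$, a $\rho$-approximate OPTICS sequence can be computed deterministically on a real RAM in time*
$$O\!\left(n\log n+(1/\rho)^{(d-1)/2}\log(2/\rho)\cdot n\right)\ \subseteq\ O\!\left(n\log n+(1/\rho)^{d/2}\cdot n\right).$$

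As a remark, floor and bit operations are used only in the proof of Lemma 4.1. Appendix D proves that lemma without them, so the theorem does not depend on their availability.

## 5 CONCLUSIONS

For constant $d$ and *minPts*, approximate OPTICS reduces to ordinary OPTICS on a sparse graph. The graph joins points to the *minPts* points nearest to each portal. This one rule preserves core distances and cluster connectivity, so no separate nearest-neighbor, closest-pair, or spanning-forest algorithm is needed. Our hidden constants grow at least exponentially with $d$, and we make no claim about practical speed.

## APPENDIX

## A PROOF OF LEMMA 3.2

Cut the sequence just before every point of height above $H$. The first height is $\infty$, so the $H$-valleys are the pieces with at least two points.

Call an arc *light* if its weight is at most $H$. Light arcs are not discarded, because $H\le\epsilon_{max}$. No light arc leads forward across a cut, since the point output just after the cut would otherwise have height at most $H$.

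*The if direction.* An edge of $G[H]$ is light in both directions, so it crosses no cut. Each component of $G[H]$ thus lies within one piece.

*The only-if direction.* Let $o$ be a vertex of $G[H]$ that is not first in its piece. It was output through a light arc $(p,o)$, so $p$ is an earlier point of the same piece. Lightness gives $c_G(p)\le H$ and $|po|\le H$, so $\{p,o\}$ is an edge of $G[H]$. Repeating from $p$, we reach the first point of the piece. All vertices of $G[H]$ in the piece are therefore $H$-connected. □

## B PROOF OF LEMMA 4.1

**Cubes.** Let $q=2d+1$, so that $C=2q$. Scale and translate so that $P\subset[0,1/q)^d$. For $j=0,\dots,d$, build a compressed quadtree $T_j$ whose cells of side $2^{-i}$ ($i\ge 0$) have their boundaries at the coordinates
$$\frac jq+2^{-i}\mathbb{Z}\ =\ \frac{2^{-i}}{q}\,\bigl(j2^i+q\mathbb{Z}\bigr).$$
For every $j$, the set $P$ lies in one cell of side $1$. Since $q$ is odd, the numbers $j2^i$ are distinct modulo $q$. For a given $i$, boundary coordinates of different trees are therefore at least $2^{-i}/q$ apart.

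Given distinct $u,v\in P$, choose $i\ge0$ with
$$q\|u-v\|_\infty<2^{-i}\le C\|u-v\|_\infty .$$
In each dimension, at most one tree has such a boundary between $u$ and $v$. There are $d$ dimensions and $d+1$ trees, so some tree has $u$ and $v$ in one cell of side $2^{-i}$. Their lowest common ancestor in that tree is the smallest cell containing both, and hence satisfies Property 1.

**Subsets.** Identify each node $A$ with its set of points. Let $\ell(A)$ be the side of its cell, or $0$ for a leaf. Store $\min\{k,|A|\}$ points of $A$ at each node, which takes $O(n)$ time bottom-up. Define:

> $\mathit{thin}(A,t)$: If $\ell(A)\le t$, return the points stored at $A$. Otherwise, *open* $A$, and return the union of $\mathit{thin}(A',t)$ over its children $A'$.

Every point of $A$ is either returned or has $k$ returned points within distance $\sqrt d\,t$. The time and the output size are $O(1+\text{the number of nodes opened})$.

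For every internal node $A$ of every tree, create the entry whose cube is the closed cell of $A$ and whose set is $\mathit{thin}\bigl(A,\ \delta\ell(A)/(Cd)\bigr)$. Whenever Property 1 holds, $\sqrt d\,t\le\delta\ell(A)/C\le\delta|uv|$, which gives Property 2.

A node $D$ is opened for the entry of $A$ only if $A$ is $D$ or an ancestor of $D$, and $\ell(A)<Cd\,\ell(D)/\delta$. Sides at least double from child to parent, so $D$ is opened $O(\log(2/\delta))$ times. Summing over the $O(n)$ nodes gives the bounds on size and time. □

## C CORRECTNESS PROOF FOR OUR ALGORITHM IN SECTION 4.2

Let $G$ be the graph from Step 1, and write $H'=(1+\rho)H$.

**Lemma C.1.** *The following hold.*

- *(a) $c(u)\le c_G(u)\le(1+\rho)\,c(u)$ for every $u\in P$.*
- *(b) Points that are $H$-connected in $K$ are $H'$-connected in $G$.*

*Proof.* For distinct points $u,v$, we use the following notation: $r=|uv|$, $(Q,S)$ is the entry from Lemma 4.1, $z$ is the portal from Lemma 4.2, and $X$ is the set that Step 1 chooses for them. Thus $|uz|+|zv|\le(1+\delta)r$.

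*Part (a).* The first inequality holds because $N_G[u]\subseteq P$. Suppose that the second fails. Then some point $v\notin N_G[u]$ has $r=|uv|\le c(u)$.

As $\delta r<c(u)$, there cannot be $k$ points within distance $\delta r$ of $u$. So $u\in S$ by Property 2. Hence $X\subseteq N_G[u]$, and in particular $v\notin X$.

Now $S$ contains $k$ points within distance $|zv|+\delta r$ of $z$. If $v\in S$, the points of $X$ qualify, because they were preferred to $v$. If $v\notin S$, Property 2 supplies them. In both cases, $X$ consists of $k$ points within that distance of $z$. These points belong to $N_G[u]$, so
$$c_G(u)\le|uz|+|zv|+\delta r\le(1+2\delta)r\le(1+\rho)\,c(u),$$
a contradiction.

*Part (b).* By (a), every vertex of $K[H]$ is a vertex of $G[H']$. It remains to show that the endpoints of each edge $\{u,v\}$ of $K[H]$ are $H'$-connected in $G$. We use induction on the length $r\le H$, which takes finitely many values.

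If $u\in S$, let $u'=u$. Otherwise, let $u'$ be one of $k$ points of $S$ within distance $\delta r$ of $u$. In the latter case $c(u')\le2\delta r\le H$, so $\{u,u'\}$ is a shorter edge of $K[H]$, and the induction hypothesis applies to it. Either way, $u$ is $H'$-connected in $G$ to a point $u'\in S$ with $|uu'|\le\delta r$. Define $v'$ likewise. Then
$$|u'z|+|zv'|\le(1+3\delta)r\le H'. \tag{1}$$

If $u'$ or $v'$ belongs to $X$, then $G$ has the edge $\{u',v'\}$. Its length is at most $H'$ by (1), and we are done.

Otherwise, $|X|=k$, and every point of $X$ is at least as close to $z$ as both $u'$ and $v'$. By (1), any two points of $X\cup\{u',v'\}$ are within distance $H'$. Take any $x\in X$. It is adjacent to all the other points of this set, so $c_G(x)\le H'$, and $u',x,v'$ is a path in $G[H']$. □

**Corollary C.2.** *$\sigma$ is a $\rho$-approximate OPTICS sequence.*

*Proof.* Fix $0<H\le\epsilon_{max}/(1+\rho)$, so that $H'\le\epsilon_{max}$. The $H$-valleys of $\sigma$ are the $H'$-valleys of $\mathrm{OPTICS}(G)$.

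Both conditions of Definition 2.1 concern only distinct points $u,v$ with $c(u),c(v)\le H$. Such points belong to the backbone of any $H$-valley or $H'$-valley containing them. By Lemma C.1(a), they are also vertices of $G[H']$.

1. If $u,v$ share an $H$-valley of $\sigma^*$, they are $H$-connected in $K$ by Lemma 3.2. They are then $H'$-connected in $G$ by Lemma C.1(b), and share an $H$-valley of $\sigma$ by Lemma 3.2.
2. If $u,v$ share an $H$-valley of $\sigma$, they are $H'$-connected in $G$ by Lemma 3.2. Since $c\le c_G$, the graph $G[H']$ is a subgraph of $K[H']$. So they share an $H'$-valley of $\sigma^*$ by Lemma 3.2. □

## D LEMMA 4.1 WITHOUT QUADTREE OPERATIONS

This appendix can replace the quadtrees of Appendix B when the machine has no floor or bit operations. It uses the pairing recursion and packing argument of Callahan and Kosaraju [4], with a separation independent of $\rho$.

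For $A\subseteq P$, let $\ell(A)$ now be the longest side of its bounding box. The *split tree* has root $P$, and divides each node with two or more points by the hyperplane bisecting that longest side. It can be built deterministically in $O(n\log n)$ time using arithmetic and comparisons ([4]; [16, Chapter 9]). This is the only fact we cite here. Write $A^+$ for the parent of $A$.

**Packing.** *A cube of side $O(t)$ contains points of only $O(1)$ pairwise disjoint nodes $B$ with $\ell(B^+)\ge t$.*

To see this, give the root a bounding cube of side $\ell(P)$ as its region. Give two siblings the two parts into which the splitting hyperplane cuts their parent's region. By induction, all sides of the region of $B$ have length at least $\ell(B^+)/2$: the side just cut contains half of the bisected side, and the others are inherited. Disjoint nodes have regions with disjoint interiors. Each region in question contains a cube of side $t/2$ meeting the given cube, so comparing volumes proves the claim.

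**Pairs.** Let $g(A,B)$ be the $L_\infty$ distance between the bounding boxes of $A$ and $B$. Call the following on every pair of siblings:

> $\mathit{pair}(A,B)$: If $\max\{\ell(A),\ell(B)\}\le g(A,B)$, report $\{A,B\}$. Otherwise, replace a node of larger $\ell$ by each of its two children, and recurse.

Any two distinct points are separated by exactly one reported pair. The number of calls is proportional to the number of reported pairs. A reported pair has $g>0$, and $A\cup B$ fits in a cube of side $3g$.

By induction, in every call both $\ell(A^+)$ and $\ell(B^+)$ are at least $\max\{\ell(A),\ell(B)\}$. It follows that each reported pair can be named so that
$$g(A,B)\le2\ell(A^+)\le2\ell(B^+). \tag{2}$$
This is clear for siblings. Otherwise, the pair came from a call $(A^+,B)$ with $g(A^+,B)<\ell(A^+)$. Then $g(A,B)\le g(A^+,B)+\ell(A^+)<2\ell(A^+)$, and the invariant for that call gives $\ell(A^+)\le\ell(B^+)$.

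We apply the packing claim twice.

- Fix $A$. Its partners $B$ in (2) are disjoint, have $\ell(B^+)\ge\ell(A^+)$, and lie within $L_\infty$ distance $6\ell(A^+)$ of any point of $A$. There are $O(1)$ of them, so $O(n)$ pairs are reported in total.
- Fix a point $p$ and $t>0$. Consider the reported pairs that contain $p$ and have $t\le g<2t$. Their sides not containing $p$ are disjoint, have parents with $\ell\ge t/2$, and lie within $L_\infty$ distance $6t$ of $p$. There are $O(1)$ such pairs.

**Entries.** For each reported pair, let $Q$ be a cube of side $3g$ containing $A\cup B$, and let
$$S=\mathit{thin}(A,\delta g/d)\cup\mathit{thin}(B,\delta g/d),$$
with $\mathit{thin}$ run on the split tree. Since $g\le\|u-v\|_\infty$ for all $u\in A$ and $v\in B$, both properties of Lemma 4.1 hold.

A node $D$ is opened only for pairs that contain its points and satisfy $\ell(D)\le g<d\,\ell(D)/\delta$. By the second count above, there are $O(\log(2/\delta))$ such pairs. Summing over the $O(n)$ nodes gives the bounds on size and time. □
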